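\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[english]{babel}

\allowdisplaybreaks

\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}[pro]{Lemma}
\newtheorem{thm}[pro]{Theorem}
\newtheorem{cor}[pro]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}

\title[Confidence sets without a stable sample size]{Disconnected confidence sets without Anscombe's condition on the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give two ways of dispensing with Anscombe's condition on a random sample size $N$, when the stopping rule is known and confidence sets may be disconnected. If a real estimator is stopped at arbitrary upper and lower boundaries, then sets of length $O(1/\sqrt{N})$ exist without any model, under a logarithmic tail condition that cannot be weakened. In any known model with a single real parameter and finite flat-prior posterior variance, there is a confidence set, valid at every parameter, whose length on every outcome is at most $28/\sqrt{\alpha}$ posterior standard deviations, $\alpha$ being the error. For a normal mean with variance $1$, we show that the optimal error of sets of length $2z/\sqrt{N}$ under the worst stopping rule is $e^{-z^2/2}$, up to a factor $O(\log^2 z)$.
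\end{abstract}

\maketitle

\section{Introduction}

A basic question of sequential analysis is how much of fixed-sample inference survives when the data determine the sample size. The classical answer is the following.

Let $(Y_m)_m$ be estimators of a real number $\mu$, and put $\xi_m = \sqrt{m}(Y_m - \mu)$. Following \cite{B16}, define
\begin{align*}
\lambda_w(\xi_n \to \xi) &= \sup_{F \text{ closed}} \limsup_{n \to \infty} \big(\PP[\xi_n \in F] - \PP[\xi \in F]\big),\\
\chi_{\mathrm{Ansc}} &= \sup_{\epsilon > 0} \inf_{\delta > 0} \limsup_{n \to \infty} \PP\Big[\max_{|m - n| \leq \delta n} |\xi_m - \xi_n| \geq \epsilon\Big].
\end{align*}
The first number vanishes exactly when $\xi_n$ converges weakly to $\xi$. The second measures the local oscillation of the sequence.

\begin{thm}[Anscombe \cite{A52}]
Let $\xi_n$ converge weakly to $\xi$, and let $(N_n)_n$ be random indices. If
\begin{itemize}
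\item[(a)] $N_n/k_n \to 1$ in probability for some constants $k_n \to \infty$,
\item[(b)] $\chi_{\mathrm{Ansc}} = 0$,
\end{itemize}
then $\xi_{N_n}$ converges weakly to $\xi$.
\end{thm}

Condition (a) can already fail in a trial with one interim analysis. Berckmoes \cite{B16} therefore bounded $\lambda_w(\xi_{N_n} \to \xi)$ by $\lambda_w(\xi_n \to \xi) + \chi_{\mathrm{Ansc}}$ plus a third term, which measures the failure of (a). His aim was to justify confidence intervals around the sample mean after a group sequential trial, assuming only a finite variance. The third term, however, is small only for particular means and boundaries. The sequel \cite{BIM20} proves asymptotic normality for most fixed means, with normal data and a fixed number of analyses.

Other approaches invert tests that are calibrated to the stopping rule (\cite{S78}, \cite{RT88}, \cite{LSC06}), or expand the coverage probability after averaging over the parameter (\cite{W86}). These works do not bound the length uniformly over stopping rules. Confidence sequences are valid under all rules at once, but their width has order at least $\sqrt{\log\log N/N}$ (\cite{HRMS21}, \cite{WAS21}, \cite{RM26}), unless the ratio of the last analysis time to the first is bounded (\cite{MW26}).

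In this paper, the stopping rule is known, and the size of a confidence set is its Lebesgue measure, as in \cite{P61}. The sets may be disconnected, and this is unavoidable (Proposition \ref{pro:interval}). All our upper bounds on size hold on every outcome.

In section 2, we assume no model, and we stop $(Y_m)_m$ at arbitrary upper and lower boundaries. Under a logarithmic tail condition, we show that condition (a) holds by itself, to any prescribed accuracy, outside an explicit set of means of length $O(1/\sqrt{N})$. Adding such a set to an interval around $Y_N$ gives a distribution-free confidence set of length $O(1/\sqrt{N})$, with a constant that does not depend on the boundaries or on the number of analyses. Neither the tail condition nor the restriction to boundaries can be dropped.

In section 3, the model is known and has no nuisance parameters, but it is otherwise arbitrary, and so is the design. We prove that flat-prior credible balls can be completed to confidence sets that are valid at every parameter, with an explicit bound on the added volume. In dimension $d$, the posterior $p$-th moment controls the volume in all models if and only if $p > d$. Earlier ways to obtain confidence sets from credible sets change the prior (\cite{MN16}, \cite{DRS20}), or are asymptotic and require a form of contiguity (\cite{K16}).

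In section 4, we turn to clinical trials. For any boundaries on the sample mean, we obtain an explicit $95\%$ set of length less than $7.7/\sqrt{N}$. It is valid for all $1$-sub-Gaussian data, and for i.i.d.\ data of variance $1$ once the first analysis is late enough. For normal data of variance $1$ and arbitrary stopping rules, we determine the optimal error of sets of length $2z/\sqrt{N}$ up to a factor $O(\log^2 z)$.

Throughout, $|A|$ is the Lebesgue measure of a set $A$, and $c$ is a positive absolute constant that may change from line to line. Confidence sets are jointly measurable in the outcome and the parameter. A trial is allowed never to stop, and every event involving $N$ is understood to include the condition $N < \infty$.

\section{A version of Anscombe's theorem for boundary rules}

A \emph{boundary rule} consists of a nonempty set $\TT \subset \{1,2,\ldots\}$ of analysis times and numbers $a_m, b_m \in [-\infty,\infty]$, $m \in \TT$. It stops at
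$$N = \min\{m \in \TT : Y_m \leq a_m \text{ or } Y_m \geq b_m\}.$$
The choice $b_m = -\infty$ forces a stop at time $m$. The boundaries need not be regular in any way.

Our only assumption on the estimators is that, for a nonincreasing function $\psi$,
\begin{equation}
\PP\Big[\max_{m \in \TT,\ n \leq m < 2n} |\xi_m| > t\Big] \leq \psi(t) \qquad (n \geq 1,\ t > 0). \label{eq:tail}
\end{equation}
Put
$$\Psi(L) = \sum_{l \geq 0} \psi(2^l L).$$
The logarithmic tail condition is $\Psi(1) < \infty$, or equivalently $\int_1^\infty \psi(t)\, dt/t < \infty$. It implies that $\Psi(L) \to 0$ as $L \to \infty$.

Fix an integer $q \geq 1$ and a number $L > 0$. For $i \geq 0$, let
$$G_i = \TT \cap [2^{i/q}, 2^{(i+1)/q}), \qquad a_i^* = \max_{m \in G_i} a_m, \qquad b_i^* = \min_{m \in G_i} b_m,$$
with $a_i^* = -\infty$ and $b_i^* = \infty$ if $G_i$ is empty. With $\rho_{ij} = L 2^{-(i+j)/(4q)}$, define
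$$E_j = \bigcup_{i \geq j} \big\{x \in \RR : \min\{|x - a_i^*|, |x - b_i^*|\} \leq \rho_{ij}\big\},$$
and put $D_n = E_j$ for $2^{j/q} \leq n < 2^{(j+1)/q}$. Thus $D_n$ is a neighborhood of the present and future boundary values. These sets decrease, and they depend only on the rule, $q$ and $L$.

\begin{thm}\label{thm:stable}
We have $|D_n| \leq 36 q L/\sqrt{n}$ for all $n$. If \eqref{eq:tail} holds, then there is a nonrandom $k \in \TT$, depending on $\mu$, such that
\begin{equation}
\PP\big[\mu \notin D_N,\ N \notin [k, 2^{1/q} k)\big] \leq 4 q \Psi(L). \label{eq:stable}
\end{equation}
\end{thm}

\begin{proof}
Let $2^{j/q} \leq n < 2^{(j+1)/q}$. By concavity, $1 - 2^{-1/(4q)} \geq (1 - 2^{-1/4})/q$, so
$$|D_n| \leq 4 \sum_{i \geq j} \rho_{ij} = \frac{4 L 2^{-j/(2q)}}{1 - 2^{-1/(4q)}} \leq \frac{4\sqrt{2}}{1 - 2^{-1/4}} \frac{qL}{\sqrt{n}} \leq \frac{36 qL}{\sqrt{n}}.$$

If $\mu$ belongs to every $E_j$, then the event in \eqref{eq:stable} is empty. Otherwise, let $j$ now be the first index with $\mu \notin E_j$, and consider the event
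$$\Omega_0 = \{|Y_m - \mu| \leq \rho_{ij} \text{ for all } i \geq j \text{ and } m \in G_i\}.$$
For $m \in G_i$ we have $|Y_m - \mu| \leq 2^{-i/(2q)} |\xi_m|$. Hence, by \eqref{eq:tail},
$$\PP[\Omega_0^c] \leq \sum_{i \geq j} \psi\big(L 2^{(i-j)/(4q)}\big) \leq 4q\Psi(L).$$

Suppose that $\Omega_0$ occurs, and let $i \geq j$. The distance from $\mu$ to each of $a_i^*$ and $b_i^*$ exceeds $\rho_{ij}$. So, if $a_i^* < \mu < b_i^*$, then $a_m < Y_m < b_m$ for all $m \in G_i$. If $\mu \geq b_i^*$, then $Y_m \geq b_m$ at a time $m \in G_i$ with $b_m = b_i^*$. The case $\mu \leq a_i^*$ is symmetric. Therefore a boundary is crossed during $G_i$ if and only if $\mu \notin (a_i^*, b_i^*)$.

Let $\kappa$ be the first $i \geq j$ with $\mu \notin (a_i^*,b_i^*)$. If $\mu \notin D_N$, then $N \in G_i$ for some $i \geq j$, and on $\Omega_0$ this forces $i = \kappa$. Thus $k = \min G_\kappa$ satisfies \eqref{eq:stable}. If $\kappa$ does not exist, then $\Omega_0 \cap \{\mu \notin D_N\}$ is empty, and any $k \in \TT$ will do.
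\end{proof}

Outside the exceptional sets, this removes the third term from the inequality of \cite{B16}.

\begin{cor}
Let $(\xi_m)_m$ satisfy \eqref{eq:tail} with $\TT = \{1,2,\ldots\}$ and $\Psi(1) < \infty$. Consider a sequence of boundary rules whose first analysis times tend to $\infty$, and positive numbers $\ell_n \to \infty$. Then there are sets $D_m^n$, with $|D_m^n| \leq \ell_n/\sqrt{m}$, that have the following property. If $(\mu_n)_n$ is any real sequence, and the $n$-th rule stops $(\mu_n + \xi_m/\sqrt{m})_m$ at $N_n$, then, for every closed $F$,
$$\limsup_{n \to \infty} \PP\big[\xi_{N_n} \in F,\ \mu_n \notin D^n_{N_n}\big] \leq \PP[\xi \in F] + \lambda_w(\xi_n \to \xi) + \chi_{\mathrm{Ansc}}.$$
\end{cor}

\begin{proof}
For large $n$, apply Theorem \ref{thm:stable} with $L_n = \sqrt{\ell_n}$, and with $q_n \to \infty$ so slowly that $36 q_n \leq L_n$ and $q_n \Psi(L_n) \to 0$. This gives the sets, and constants $k_n \to \infty$. We conclude as in \cite{B16}. For $\epsilon, \delta > 0$, the probability in question is at most
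$$\PP[\operatorname{dist}(\xi_{k_n},F) \leq \epsilon] + \PP\Big[\max_{|m - k_n| \leq \delta k_n} |\xi_m - \xi_{k_n}| \geq \epsilon\Big] + o(1).$$
Let $n \to \infty$, then $\delta \to 0$, and then $\epsilon \to 0$.
\end{proof}

The exceptional set is known to the statistician, so it can be included in the confidence set. It can even be made much shorter than $1/\sqrt{N}$, at a logarithmic cost in the error.

\begin{thm}[Distribution-free confidence sets]\label{thm:free}
Take $q = 1$, numbers $z, L > 0$, and an integer $r \geq 0$. For any boundary rule, the set
\begin{equation}
\CC = \big[Y_N - z/\sqrt{N},\ Y_N + z/\sqrt{N}\big] \cup D_{2^r N} \label{eq:set}
\end{equation}
satisfies
$$|\CC| \leq \frac{2z + 36 L 2^{-r/2}}{\sqrt{N}},$$
and, whenever \eqref{eq:tail} holds,
\begin{equation}
\PP[\mu \notin \CC] \leq (r+1)\psi(z) + 4 \Psi(L). \label{eq:error}
\end{equation}
In particular, if $\Psi(1) < \infty$, then any error $\alpha > 0$ is achieved with length at most $\ell/\sqrt{N}$, where $\ell$ depends only on $\alpha$ and $\psi$.
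\end{thm}

\begin{proof}
The bound on the length follows from Theorem \ref{thm:stable}. We keep the notation of its proof, and may assume that $j$ exists. Suppose that $\mu \notin \CC$ and $N \in G_i$. Then $|\xi_N| > z$ and $\mu \notin E_{i+r}$, so $i \geq j - r$. On $\Omega_0$, it follows that $i \in \{j-r,\ldots,j-1\}$ or $i = \kappa$. Applying \eqref{eq:tail} to these at most $r+1$ nonrandom blocks gives \eqref{eq:error}. For the last assertion, take $r = 0$ and $z = L$, with $5\Psi(L) \leq \alpha$.
\end{proof}

The next result shows that both hypotheses are needed, even if the confidence set may use all the estimates observed up to time $N$.

\begin{pro}\label{pro:needed}
Let $\psi > 0$, with $\psi(t) \geq 1$ for $t < 1$, and let $\TT = \{4^l : l \geq 0\}$. Suppose that either
\begin{itemize}
\item[(1)] $\Psi(1) = \infty$, and $N$ is the first $m \in \TT$ with $Y_m \geq 0$, or
\item[(2)] $N$ is the first $m \in \TT$ for which $Y_m$ is irrational.
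\end{itemize}
Then, for any constant $\ell$ and any confidence set with $|\CC| \leq \ell/\sqrt{N}$, the supremum of $\PP[\mu \notin \CC]$ over all $\mu$ and all estimators satisfying \eqref{eq:tail} equals $1$.
\end{pro}

\begin{proof}
Fix an integer $r \geq 1$. Choose a random integer $\tau \geq 0$ with $\PP[\tau = i] \leq \psi(2^{i+r})/r$ in case (1), and $\PP[\tau = i] \leq \psi(2^r)/r$ in case (2). This is possible because both series diverge. For $\mu \in [-1,0)$, let $u_l$ be the largest multiple of $2^{-l}$ not exceeding $\mu$. Put $Y_{4^l} = u_{\min\{l,\tau\}}$ for $l < \tau + r$, and $Y_{4^l} = \mu$ for $l > \tau + r$. For $l = \tau + r$, put $Y_{4^l} = 0$ in case (1), and $Y_{4^l} = u_\tau + 2^{-\tau}/\sqrt{2}$ in case (2). Then $N = 4^{\tau + r}$.

We have $|\xi_{4^l}| \leq 1$ unless $l - r \leq \tau < l$. In case (1), the latter event has probability at most $\psi(2^l)$, and always $|\xi_{4^l}| \leq 2^l$. In case (2), it has probability at most $\psi(2^r)$, and always $|\xi_{4^l}| \leq 2^r$. Each window $[n,2n)$ contains at most one analysis, so \eqref{eq:tail} holds.

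Now let $\mu$ be uniform on $[-1,0)$ and independent of $\tau$. Given the observed estimates, $\mu$ is uniform on an interval of length $2^{-\tau} = 2^r/\sqrt{N}$. So the average coverage is at most $\ell 2^{-r}$, and $r$ was arbitrary.
\end{proof}

\section{From credible sets to confidence sets}

By Proposition \ref{pro:needed}, tail bounds alone cannot handle arbitrary stopping rules. We now assume that the model is known. The result will not refer to a sample size at all.

Let $\Theta \subset \RR^d$ be a Borel set, and let $\PP_\theta$, $\theta \in \Theta$, be measures on a space of outcomes $\omega$, depending measurably on $\theta$. Their total mass is at most $1$, any missing mass being the probability that the experiment does not end. Put
$$M = \int_\Theta \PP_\theta \, d\theta.$$
We assume only that $M$ is $\sigma$-finite and that the flat prior has a posterior, that is, a probability kernel $\Pi = \Pi_\omega$ with
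\begin{equation}
\PP_\theta(d\omega)\, d\theta = \Pi_\omega(d\theta)\, M(d\omega). \label{eq:bayes}
\end{equation}
This is automatic if $0 < |\Theta| < \infty$. If the likelihood is integrable, then $\Pi$ is the normalized likelihood, which is unaffected by the stopping rule.

Identity \eqref{eq:bayes} gives coverage on average over $\theta$, a fact exploited in \cite{W86}. To reach every $\theta$, we add to a credible ball those parameters that are too often missed by credible balls of the same size or smaller. We need the usual property of $p$-values.

\begin{lem}\label{lem:pvalue}
Let $A$ be an event, $\rho$ a real random variable, and $h(r) = \PP[A, \rho \leq r]$. Then $\PP[A, h(\rho) \leq \beta] \leq \beta$ for all $\beta > 0$.
\end{lem}

\begin{proof}
The set $\{h \leq \beta\}$ is empty, or is the union of an increasing sequence of half-lines $(-\infty,r]$ with $h(r) \leq \beta$.
\end{proof}

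\begin{thm}[Completion of credible balls]\label{thm:completion}
Let $B_0 \subset B_1 \subset \cdots$ be closed balls that depend measurably on the outcome. Suppose that $\Pi(B_k^c) \leq \epsilon_k$ holds $M$-almost everywhere, for constants $\epsilon_k \in (0,1)$ tending to $0$. Then, for any numbers $\beta_k > 0$, there is a nonrandomized set $\CC \supset B_0$ such that
$$\PP_\theta[\theta \notin \CC] \leq \sum_{k \geq 0} \beta_k \quad \text{for every } \theta \in \Theta,$$
and, on every outcome,
\begin{equation}
|\CC \setminus B_0| \leq 3^d \sum_{k \geq 0} \frac{\epsilon_k}{(1 - \epsilon_k)\beta_k}\, |B_{k+1}|. \label{eq:added}
\end{equation}
\end{thm}

\begin{proof}
Let $A_k = B_{k+1} \setminus B_k$, let $\rho_k$ be the radius of $B_{k+1}$, and put
$$h_k(\theta,r) = \PP_\theta[\theta \in A_k,\ \rho_k \leq r].$$
This function is jointly measurable. Let $Z$ be the set of $\theta$ for which $\PP_\theta[\theta \notin \bigcup_k B_k] > 0$. Since $\epsilon_k \to 0$, identity \eqref{eq:bayes} gives $|Z| = 0$. Define
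$$\CC = B_0 \cup Z \cup \bigcup_{k \geq 0} \{\theta \in A_k \cap \Theta : h_k(\theta,\rho_k) > \beta_k\}.$$
A parameter in $Z$ is always covered. For any other $\theta$, Lemma \ref{lem:pvalue} gives
$$\PP_\theta[\theta \notin \CC] \leq \sum_k \PP_\theta[\theta \in A_k,\ h_k(\theta,\rho_k) \leq \beta_k] \leq \sum_k \beta_k.$$

To bound the volume, fix $k$ and a nonrandom closed ball $B$ of radius $r$. Let $3B$ be the concentric ball of radius $3r$, and let $H$ be the event $\{B_{k+1} \subset 3B\}$. On $H$, the relation $\theta \in B_k$ implies $\theta \in 3B$. So, by \eqref{eq:bayes},
\begin{equation}
(1 - \epsilon_k) M(H) \leq \int_\Theta \PP_\theta[H,\ \theta \in B_k]\, d\theta \leq 3^d |B|. \label{eq:carleson}
\end{equation}
On the other hand, $H$ occurs whenever $A_k$ meets $B$ and $\rho_k \leq r$. Hence
$$\int_{B \cap \Theta} h_k(\theta,r)\, d\theta \leq \int_\Theta \PP_\theta[H,\ \theta \notin B_k]\, d\theta \leq \epsilon_k M(H) \leq \frac{3^d \epsilon_k}{1 - \epsilon_k} |B|.$$
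This holds for every ball $B$, so we may take for $B$ the observed value of $B_{k+1}$. Markov's inequality and summation over $k$ then give \eqref{eq:added}.
\end{proof}

Inequality \eqref{eq:carleson} is a measure condition of the type introduced by Carleson \cite{C62}, and the threefold enlargement comes from Vitali's covering argument.

A first consequence is a frequentist counterpart of the posterior Chebyshev inequality.

\begin{thm}\label{thm:moment}
Let $p > d$ and $\alpha \in (0,1)$. Let $T$ be an $\RR^d$-valued statistic for which
$$S = \Big(\int \|\theta - T\|^p\, \Pi(d\theta)\Big)^{1/p}$$
is finite. Then there is a set $\CC$ with $\PP_\theta[\theta \notin \CC] \leq \alpha$ for every $\theta$, and
\begin{equation}
|\CC| \leq c_{d,p}\, \big(\alpha^{-1/p} S\big)^d \label{eq:moment}
\end{equation}
on every outcome. The constant depends only on $d$ and $p$, and one can take $c_{1,2} = 28$. For $0 < p \leq d$ and any $\alpha \in (0,1)$, no constant works for all models.
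\end{thm}

\begin{proof}
Put $t = 7\alpha^{-1/p}$ and $\gamma = 2^{d-p} < 1$. Let $B_k$ have center $T$ and radius $4^k t S$. By Markov's inequality, we may take $\epsilon_k = (4^k t)^{-p}$. With $\beta_k = \alpha(1-\gamma)\gamma^k$, the bound \eqref{eq:added} becomes
$$|\CC \setminus B_0| \leq \frac{12^d}{(7^p - 1)(1-\gamma)^2}\, |B_0|,$$
which proves \eqref{eq:moment}. For $d = 1$ and $p = 2$, the fraction equals $1$, and $|B_0| = 14 S/\sqrt{\alpha}$.

For the last assertion it suffices to take $p = d$, as $S$ increases with $p$. Let $\Theta$ be the unit ball, of volume $v_d$, and let $\delta \in (0,1)$. If $\|\theta\| > \delta$, we observe $T = \theta$. If $\|\theta\| \leq \delta$, we observe $T$ with density
$$g(x) = \frac{\|x\|^{-d}}{d\, v_d \log(1/\delta)}, \qquad \delta < \|x\| \leq 1.$$
The posterior gives mass at most $v_d \delta^d g(T)$ to $\{\|\theta\| \leq \delta\}$, and the remaining mass to $T$. Thus
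$$S^d \leq (2\|T\|)^d v_d \delta^d g(T) = \frac{(2\delta)^d}{d \log(1/\delta)}.$$
All parameters with $\|\theta\| \leq \delta$ produce the same law, so by Fubini's theorem any set with error at most $\alpha$ has $\EE_0 |\CC| \geq (1-\alpha) v_d \delta^d$. Now let $\delta \to 0$.
\end{proof}

For a log-concave posterior on the line, the constant tends to $1$ with the confidence level, uniformly over all models and designs.

\begin{cor}\label{cor:logconcave}
Let $d = 1$, and suppose that $\Pi$ always has a log-concave density. Let $\alpha = e^{-u}$ with $u \geq 1$, and let $I$ be the equal-tailed credible interval of level $1 - \alpha$. Then there is a set $\CC \supset I$ with $\PP_\theta[\theta \notin \CC] \leq \alpha$ for every $\theta$, and, on every outcome,
$$|\CC| \leq \Big(1 + \frac{\log u + c}{u}\Big) |I|.$$
\end{cor}

\begin{proof}
Let $I(v)$ be the equal-tailed interval of level $1 - e^{-v}$. Both tail functions of a log-concave density are log-concave. So the distance from either endpoint of $I(v)$ to the median is concave in $v$ and vanishes at $0$. Hence $|I(v)| \leq (v/u)|I|$ for $v \geq u$. Apply Theorem \ref{thm:completion} with $B_k = I(u + \log u + k)$, $\epsilon_k = \alpha e^{-k}/u$ and $\beta_k = \alpha 2^{-k-1}$. Then $|B_0| \leq (1 + (\log u)/u)|I|$, and the right-hand side of \eqref{eq:added} is at most
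$$\frac{12}{u} \sum_{k \geq 0} (2/e)^k (k+3)\, |I| = \frac{c}{u}\,|I|. \qedhere$$
\end{proof}

This applies, for instance, to a success probability, a Poisson mean, or a normal mean with known variance, under any stopping rule.

\section{An application to clinical trials}

Let $X_1, X_2, \ldots$ be observations with mean $\mu$. Put $K_m = \sum_{i=1}^m X_i$ and $Y_m = K_m/m$, and let $\mathcal{F}_m$ be the $\sigma$-field generated by $X_1,\ldots,X_m$. The trial in \cite{B16} is the boundary rule with $\TT = \{n,2n\}$, $b_n = -a_n = C/\sqrt{n}$ and $b_{2n} = -\infty$. Part (2) of the next result makes the same assumption on the data as that paper, but it covers all means, all boundaries and any number of analyses.

\begin{thm}\label{thm:trial}
For any boundary rule, the set \eqref{eq:set} with $z = 3.75$, $L = 5$ and $r = 20$ has length less than $7.7/\sqrt{N}$. It satisfies $\PP[\mu \notin \CC] \leq 0.05$ in each of the following cases:
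\begin{itemize}
\item[(1)] $\EE[e^{\lambda(X_m - \mu)} \mid \mathcal{F}_{m-1}] \leq e^{\lambda^2/2}$ for all $\lambda$ and $m$;
\item[(2)] the $X_m$ are i.i.d.\ with variance $1$, and $\min \TT \geq n_0$, where $n_0$ depends only on the law of $X_1 - \mu$.
\end{itemize}
If only $\EE[X_m \mid \mathcal{F}_{m-1}] = \mu$ and $\operatorname{Var} X_m \leq 1$ are known, then the set \eqref{eq:set} with $r = 0$ and $z = L = \sqrt{40/(3\alpha)}$ has error at most $\alpha$ and length at most $140/\sqrt{\alpha N}$, for every boundary rule.
\end{thm}

\begin{proof}
The first length bound is $7.5 + 180/1024 < 7.7$.

In case (1), Ville's inequality for the exponential supermartingale shows that $K_m - m\mu$ ever reaches a line $A + Bm$, with $A,B > 0$, with probability at most $e^{-2AB}$. The chord of $t\sqrt{m}$ over $[n,2n]$ has
$$A = \frac{t\sqrt{2n}}{1 + \sqrt{2}}, \qquad B = \frac{t}{(1+\sqrt{2})\sqrt{n}}, \qquad 2AB \geq 0.485\, t^2.$$
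So \eqref{eq:tail} holds with $\psi(t) = 2e^{-0.485 t^2}$, and the right-hand side of \eqref{eq:error} is less than $0.047$.

In case (2), every rule with $\min \TT \geq n$ satisfies \eqref{eq:tail} with
$$\psi_n(t) = \sup_{k \geq n} \PP\Big[\max_{k \leq m < 2k} |\xi_m| > t\Big].$$
The chord bound also holds for Brownian motion, so Donsker's theorem gives $\limsup_n \psi_n(t) \leq 2e^{-0.485t^2}$. Kolmogorov's inequality gives $\psi_n(t) \leq 2/t^2$, so we may take the upper limit term by term in the series defining $\Psi$. Hence the right-hand side of \eqref{eq:error}, computed with $\psi_n$, is less than $0.05$ for large $n$.

For the last assertion, Doob's inequality gives \eqref{eq:tail} with $\psi(t) = 2/t^2$. The error is then at most $38/(3L^2) \leq \alpha$, and the length is at most $38L/\sqrt{N}$.
\end{proof}

For comparison, the naive $95\%$ interval has length $3.92/\sqrt{N}$. The closed-form $95\%$ confidence sequence of \cite{HRMS21} for $1$-sub-Gaussian data has length
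$$3.4\sqrt{(\log\log(2N) + 0.72 \log 208)/N},$$
which exceeds $7.7/\sqrt{N}$ for $N \geq 19$. In return, it is connected and does not use the rule. Our constants are not optimized. For a trial with few analyses, a Bonferroni correction is shorter, and the point of Theorem \ref{thm:trial} is its uniformity.

In the rest of the paper, the $X_m$ are independent with law $N(\mu,1)$, and $N \geq 1$ is an arbitrary, possibly randomized, stopping time. Write $x = Y_N$ and $s = 1/\sqrt{N}$, and let $\varphi$ be the standard normal density. The likelihood ratio of the stopped experiment with respect to $\mu = 0$ is $\exp(N\mu x - N\mu^2/2)$. Integrating over $\mu$ shows that
\begin{equation}
d\PP_\mu = \frac{1}{s}\, \varphi\Big(\frac{\mu - x}{s}\Big)\, dM, \qquad M = \int_\RR \PP_\mu\, d\mu. \label{eq:normal}
\end{equation}

We first check that intervals cannot replace the sets in our theorems. We use the theorem of Darling and Erd\H{o}s \cite{DE56} in the following form: if $y = y_n \to \infty$ and $\frac12 y \varphi(y) \log n \to \lambda \in [0,\infty)$, then
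$$\PP_0\Big[\max_{m \leq n} K_m/\sqrt{m} \geq y\Big] \to 1 - e^{-\lambda}.$$

\begin{pro}\label{pro:interval}
Let $\epsilon \in (0,1)$. For large $n$, there is a boundary rule with $N \leq n$ for which no interval with error at most $0.3$ at every $\mu$ has length at most $(1-\epsilon)\sqrt{2\log\log n/N}$ on every outcome.
\end{pro}

\begin{proof}
Define $y > 1$ by $y\varphi(y)\log n = 2$, so that $y \sim \sqrt{2\log\log n}$. Stop at the first $m$ with $K_m \geq y\sqrt{m}$, and at $n$ at the latest. As $\epsilon$ is arbitrary, it suffices to exclude an interval $I$ with error at most $\alpha = 0.3$ and $|I| \leq (1-\epsilon)ys$. By the Darling--Erd\H{o}s theorem, the event $H = \{y \leq x/s \leq 2y,\ 0 \in I\}$ has $\PP_0[H] \geq 1 - e^{-1} - \alpha - o(1)$.

On $H$, every $\mu$ with $|\mu - x| < \epsilon y s$ lies outside $I$ and inside $J = [(1-\epsilon)y/\sqrt{n}, 3y]$. By \eqref{eq:normal} and the convexity of $1/\mu$,
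$$\alpha\big(\tfrac12 \log n + O(1)\big) \geq \int_J \PP_\mu[\mu \notin I]\, \frac{d\mu}{\mu} \geq (1 - o(1)) \int_H \frac{dM}{x}.$$
Since $u\varphi(u)$ decreases for $u \geq 1$, \eqref{eq:normal} also gives
$$\PP_0[H] \leq y\varphi(y) \int_H \frac{dM}{x} \leq \alpha + o(1).$$
Thus $2\alpha \geq 1 - e^{-1} - o(1)$, which is false for large $n$.
\end{proof}

We now determine what optional stopping costs when sets are allowed. Put
$$\alpha^*(z) = \sup_N\ \inf_{\CC}\ \sup_{\mu}\ \PP_\mu[\mu \notin \CC],$$
where $N$ runs over all stopping times, and $\CC$ over all confidence sets with $|\CC| \leq 2z/\sqrt{N}$ on every outcome. We need a refinement of \eqref{eq:carleson}.

\begin{lem}\label{lem:range}
For every interval $J$ and $0 \leq s_1 \leq s_2$,
$$M[x \in J,\ s_1 \leq s \leq s_2] \leq |J| + 2\sqrt{s_2^2 - s_1^2}.$$
\end{lem}

\begin{proof}
Under $\PP_\mu$, the sequence $(Y_m - \mu)_m$ has the law of $(W_{1/m})_m$, with $W$ a Brownian motion. So the $\PP_\mu$-probability of the event is at most the probability that $\mu \in J - W_t$ for some $t \in [s_1^2,s_2^2]$. Integrate over $\mu$, and use that the expected range of $W$ over a time interval of length $\tau$ is $\sqrt{8\tau/\pi} \leq 2\sqrt{\tau}$.
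\end{proof}

\begin{lem}\label{lem:upper}
For large $z$, we have $\alpha^*(z) \leq c\, \varphi(z) \log^2 z$.
\end{lem}

\begin{proof}
Fix a stopping time. We first shift the interval $[x - zs, x + zs]$ towards the endpoint that the rule produces more often, and then complete it as in section 3. The weights that define the shift are those of the Schur test for the norm of a bipartite graph.

\emph{Step 1: the shift.} Fix $\sigma \in \{1, \frac12, \frac14, \ldots\}$, and consider the outcomes with $\sigma/2 < s \leq \sigma$. Let $Q_i = [i\sigma/z, (i+1)\sigma/z)$ for $i \in \mathbb{Z}$. Say that an outcome has type $(i,j)$ if $x - zs \in Q_i$ and $x + zs \in Q_j$. Put
$$w_{ij} = \frac{z}{\sigma} M[\text{type } (i,j)], \qquad d_i^- = 1 + \sum_j w_{ij}, \qquad d_j^+ = 1 + \sum_i w_{ij}.$$
The type confines $x$ to an interval of length $\sigma/z$, and $s$ to an interval of length $\sigma/z^2$. So Lemma \ref{lem:range} gives $w_{ij} \leq 4$. Also, $w_{ij} = 0$ unless $|i - j| \leq 2z^2 + 1$. For fixed $j$, the outcomes whose left endpoint is in a cell $Q_i$ with $|i-j| \leq 2z^2+1$ have $x$ in an interval of length $cz\sigma$. By Lemma \ref{lem:range} again,
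\begin{equation}
\sum_{i : |i-j| \leq 2z^2 + 1} d_i^- \leq c z^2. \label{eq:degrees}
\end{equation}
The Cauchy--Schwarz inequality now yields
\begin{equation}
\sum_i w_{ij} \sqrt{d_i^-/d_j^+} \leq \Big(\sum_i w_{ij} d_i^-\Big)^{1/2} \leq cz. \label{eq:schur}
\end{equation}
Both estimates remain true with the two endpoints interchanged.

For an outcome of type $(i,j)$, put $b = \frac12 \log(d_j^+/d_i^-)$. By \eqref{eq:degrees}, $e^{|b|} \leq cz$, so $|b| \leq 2\log z$ for large $z$. Doing this for every $\sigma$ defines $b$ on all outcomes. Let $x' = x + bs/z$ and $I = [x' - zs, x' + zs]$. Partition the complement of $I$ into the sets $A_k = A_k^+ \cup A_k^-$, $k \geq 0$, where
$$A_k^\pm = \big\{\mu : z + k/z < \pm(\mu - x')/s \leq z + (k+1)/z\big\}.$$
Since $\varphi(z + t/z) \leq \varphi(z)e^{-t}$ for all real $t$,
\begin{equation}
\varphi\big((\mu - x)/s\big) \leq \varphi(z)\, e^{-k \mp b} \qquad (\mu \in A_k^\pm). \label{eq:zone}
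\end{equation}

\emph{Step 2: one scale.} Fix $\mu$, $k$ and $\sigma$. If $\sigma/2 < s \leq \sigma$ and $\mu \in A_k^+$, then $x + zs$ is within $(2\log z + k + 1)\sigma/z$ of $\mu$. This leaves at most $c(k+1)\log z$ values of $j$. By \eqref{eq:normal}, \eqref{eq:zone} and \eqref{eq:schur}, each of them contributes a $\PP_\mu$-probability of at most
$$\frac{2}{\sigma}\, \varphi(z) e^{-k} \sum_i \frac{\sigma}{z}\, w_{ij} \sqrt{d_i^-/d_j^+} \leq c\, \varphi(z) e^{-k}.$$
Treating $A_k^-$ in the same way, we obtain
\begin{equation}
\PP_\mu[\mu \in A_k,\ \sigma/2 < s \leq \sigma] \leq c (k+1) e^{-k} \varphi(z) \log z. \label{eq:onescale}
\end{equation}

\emph{Step 3: all scales.} Put $h_k(\mu,r) = \PP_\mu[\mu \in A_k,\ s \leq r]$, and let $J$ be a nonrandom interval of length $r/z$. We claim that, for an absolute constant $c_1$,
\begin{equation}
\int_J h_k(\mu,r)\, d\mu \leq \eta_k |J|, \qquad \eta_k = c_1 (k+1) e^{-k} \varphi(z) \log^2 z. \label{eq:allscales}
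\end{equation}
The range $r/z^2 < s \leq r$ meets at most $c \log z$ dyadic scales, so its contribution is covered by \eqref{eq:onescale}. If $s \leq r/z^2$ and $A_k$ meets $J$, then $x$ is within $c(k+1)|J|$ of $J$. By Lemma \ref{lem:range}, these outcomes have $M$-measure at most $c(k+1)|J|$. For each of them, \eqref{eq:zone} gives
$$\int_{A_k} \frac{1}{s}\, \varphi\Big(\frac{\mu - x}{s}\Big) d\mu \leq \frac{2}{z}\, \varphi(z) e^{-k + |b|} \leq c\, \varphi(z) e^{-k}.$$
By \eqref{eq:normal} and Fubini's theorem, this proves \eqref{eq:allscales}.

Now let
$$\CC = I \cup \bigcup_{k \geq 0} \{\mu \in A_k : h_k(\mu,s) > 2^{k+2}\eta_k\}.$$
By Lemma \ref{lem:pvalue}, its error at every $\mu$ is at most $\sum_k 2^{k+2}\eta_k \leq c\,\varphi(z)\log^2 z$. Apply \eqref{eq:allscales} and Markov's inequality, with $r$ the observed value of $s$ and $J$ each of the observed intervals $A_k^\pm$. This gives $|\CC| \leq (2z + 1/z)s$. Finally, carry out the construction with $z - 1/z$ in place of $z$. The length is then at most $2zs$, and $\varphi(z - 1/z) \leq e\varphi(z)$.
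\end{proof}

\begin{lem}\label{lem:lower}
For large $z$, we have $\alpha^*(z) \geq c\, \varphi(z)$.
\end{lem}

\begin{proof}
Let $y = \sqrt{z^2 + 2\log z}$, so that $\varphi(y) = \varphi(z)/z$. Stop at the first $m \geq n$ with $K_m \geq y\sqrt{m}$, and at $2n$ at the latest. Here $n$ is large in terms of $z$. Measure $\mu$, $x$, $s$ and lengths in units of $1/\sqrt{n}$, and rescale $M$ accordingly. Then \eqref{eq:normal} keeps its form, and $s \leq 1$.

Let $H = \{y \leq x/s \leq y + 1/z\}$. This event occurs if
$$K_n < y\sqrt{n}, \qquad K_{2n} \geq y\sqrt{2n}, \qquad \max_{m \leq 2n} |X_m| \leq \sqrt{n}/z.$$
For $\mu \in [0.8y, 0.9y]$, each of the first two conditions fails with probability at most $\int_{y/10}^\infty \varphi$. The third fails with a probability that tends to $0$ as $n \to \infty$, uniformly in these $\mu$. So $\PP_\mu[H] \geq 1/2$ on this range, and $M(H) \geq z/20$.

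On $[0,3z]$, consider the weight $f(\mu) = 1 + z^2 e^{-z\mu/2}$, whose integral is at most $5z$. We claim that, on $H$,
\begin{equation}
f(\mu)\, \varphi\big((\mu - x)/s\big) \geq c z \varphi(z) \qquad \text{for } 0 \leq \mu \leq (2z + 1/z)s. \label{eq:flat}
\end{equation}
Write $u = x/s$ and $v = \mu/s \geq \mu$. If $v \leq u$, then
$$\varphi(u - v) = \varphi(u) e^{v(u - v/2)} \geq c\, z^{-1} \varphi(z) e^{zv/2},$$
while $f(\mu) \geq z^2 e^{-zv/2}$. If $v > u$, then $v - u \leq 2z - y + 1/z$. Since
$$(2z - y)^2 = 2z^2 - y^2 + 2(y - z)^2 = z^2 - 2\log z + o(1),$$
we get $\varphi(v - u) \geq cz\varphi(z)$, while $f \geq 1$. This proves \eqref{eq:flat}.

A set $\CC$ of length at most $2zs$ misses a part of the interval in \eqref{eq:flat} of length at least $s/z$. Therefore, by \eqref{eq:normal},
$$5z \sup_\mu \PP_\mu[\mu \notin \CC] \geq \int_0^{3z} f(\mu)\, \PP_\mu[\mu \notin \CC]\, d\mu \geq c\,\varphi(z) M(H) \geq c z \varphi(z). \qedhere$$
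\end{proof}

\begin{thm}[The cost of optional stopping]\label{thm:price}
For normal observations with variance $1$, there are absolute constants $c, c' > 0$ such that, for all sufficiently large $z$,
$$c\, e^{-z^2/2} \leq \alpha^*(z) \leq c' e^{-z^2/2} \log^2 z.$$
\end{thm}

\begin{proof}
Combine Lemmas \ref{lem:upper} and \ref{lem:lower}.
\end{proof}

For a fixed sample size, the usual interval of length $2z/\sqrt{N}$ has error asymptotic to $\sqrt{2/\pi}\, e^{-z^2/2}/z$. So the worst stopping rule multiplies the attainable error by $z^{1 + o(1)}$, however long the trial may last. The proof of Lemma \ref{lem:lower} shows that this loss already occurs when a square-root boundary, as in \cite{B16}, is monitored on one side at every time between $n$ and $2n$.

\end{document}
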